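# Matching Pursuit With Coarse Gabor Sub-Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matching pursuit may restrict its search to a sub-dictionary if the best correlation found there is always a fixed fraction of the best correlation in the whole dictionary. Consider complex Gaussian atoms in $\mathbf L^2(\mathbf R)$, sampled at the scales $a^j$ on dilated square lattices of step $\Delta$. Mallat and Zhang [10] proved this property for $\Delta<1$, where each scale is a frame. We determine all the pairs $(a,\Delta)$ for which it holds. It fails if and only if $k=a+1/a$ is an integer and $\Delta^2=\frac qn\sqrt{k^2-4}$ for some integers $q\ge1$ and $1\le n\le k-2$. For dyadic scales it therefore holds however coarse the lattice is. In the exceptional cases, we construct nonzero signals that are orthogonal to all the sampled atoms of any finite number of scales. In all other cases, finitely many scales form a frame.

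## 1 Introduction

Two coarse rulers can measure a length precisely when their graduations differ, as in a vernier. If the graduations fall into step, the second ruler repeats what the first one says. A discretized Gabor dictionary has one time-frequency lattice for each scale. When the lattices are coarse, every scale misses a large space of signals. We ask whether the other scales always detect what it misses.

Mallat and Zhang [10] justify their fast matching pursuit with a theorem which shows that the search can be limited to such lattices, at the cost of a constant optimality factor. Their proof treats one scale at a time, and so requires more than one atom per unit area of the time-frequency plane. Section 2 recalls this result and replaces its hypothesis by a necessary and sufficient condition. The condition is arithmetic. Unless $a+1/a$ is an integer, no density is required at all. If it is an integer, the first failure occurs exactly at the density $(a-1)/(a+1)$.

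Section 3 explains why the scales usually complete each other. If no finite set of scales is a frame, the time-frequency shifts attached to distant scales must commute with great accuracy, up to roots of unity. This forces $a$ to be a quadratic unit.

Section 4 constructs the counterexamples. They are Gaussian series whose transforms vanish on the lattices of arbitrarily many scales. The longer proofs are in the appendices.

**Notations**

The inner product of the complex space $\mathbf L^2(\mathbf R)$ is linear in its first argument. We write $e(x)=e^{2\pi ix}$ and $\hat f(y)=\int f(t)e(-yt)\,dt$. For $z=x+iy$ and $s>0$, let

$$W(z)f(t)=e\big(y(t-x/2)\big)f(t-x),\qquad D_sf(t)=s^{-1/2}f(t/s).$$

The atoms are $g_{s,z}=D_sW(z)g$, with $g(t)=2^{1/4}e^{-\pi t^2}$. Up to a phase, $g_{s,z}$ is the atom of index $(s,sx,2\pi y/s)$ in [10]. We also use

$$\phi_z(t)=e^{\pi|z|^2/2}g_{1,z}(t)=2^{1/4}e^{-\pi t^2+2\pi zt-\pi z^2/2},\qquad B_sf(z)=\langle f,D_s\phi_{\bar z}\rangle .$$

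The Bargmann transform $B_s$ maps $\mathbf L^2(\mathbf R)$ unitarily onto the entire functions that are square integrable with the weight $e^{-\pi|z|^2}$ [6].

Throughout the paper, $a>1$ and $\Delta>0$ are fixed, and

$$\rho=\Delta^{-2},\quad \Lambda=\Delta\mathbf Z[i],\quad k=a+a^{-1},\quad b=a-a^{-1},\quad u_j=\frac{a^j-a^{-j}}b .$$

Thus $u_0=0$, $u_1=1$ and $u_{j+1}=ku_j-u_{j-1}$.

## 2 Discretization of the Gabor Dictionary

Let $\mathcal G_s=(g_{s,\lambda})_{\lambda\in\Lambda}$. The union of the families $\mathcal G_{a^j}$, $j\in\mathbf Z$, is the sub-dictionary of [10] with $\Delta u=\Delta\xi/2\pi=\Delta$. Its optimality factor $\alpha(a,\Delta)$ is the largest $\alpha\ge0$ such that, for all $f\in\mathbf L^2(\mathbf R)$,

$$\sup_{j\in\mathbf Z,\ \lambda\in\Lambda}|\langle f,g_{a^j,\lambda}\rangle|\ \ge\ \alpha\sup_{s>0,\ z\in\mathbf C}|\langle f,g_{s,z}\rangle|. \tag{1}$$

Theorem 2 of [10] states that $\alpha(a,\Delta)>0$ when $\Delta<1$. Its proof cannot go further, because $\mathcal G_s$ is a frame if and only if $\Delta<1$ [9] [14]. Jacques and De Vleeschouwer [7] estimate the loss due to discretization in general parametrized dictionaries, again for sufficiently fine grids.

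Gabor systems with several windows have been studied by Zibulski and Zeevi [15]. Christensen, Deng and Heil [4] proved that a finite union of Gabor systems can be a frame only if its total density is at least 1. This condition is met as soon as we take enough scales, but it is not sufficient. We are not aware of an earlier result that decides (1) for $\Delta\ge1$.

We say that $(a,\Delta)$ is *resonant* if $k$ is an integer and

$$\Delta^2=\frac qn\,b\quad\text{for some integers } q\ge1,\ \ 1\le n\le k-2. \tag{2}$$

**Theorem 1** *For any $a>1$ and $\Delta>0$, the following properties are equivalent.*

1. *$\alpha(a,\Delta)>0$.*
2. *For some $J$, the family $\bigcup_{|j|\le J}\mathcal G_{a^j}$ is a frame of $\mathbf L^2(\mathbf R)$.*
3. *For some $J$, this family is complete in $\mathbf L^2(\mathbf R)$.*
4. *The pair $(a,\Delta)$ is not resonant.*

Section 3 shows that 4 implies 2 and that 2 implies 1. A frame is complete, so 2 implies 3. Section 4 shows that both 1 and 3 fail for resonant pairs.

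If $a$ is rational then $k$ is not an integer. In particular, $\alpha(2,\Delta)>0$ for every $\Delta$. If $k$ is an integer, the smallest step for which $\alpha(a,\Delta)=0$ is given by

$$\Delta^2=\frac b{k-2}=\frac{a+1}{a-1}.$$

This value tends to 1 as $k$ increases. Hence the conclusion of Mallat and Zhang holds for all $a>1$ if and only if $\Delta\le1$.

The property is not monotone in $\Delta$. For $a=(3+\sqrt5)/2$, it fails when $\Delta^2$ is an integer multiple of $\sqrt5$ and holds for every other step.

## 3 Frames With Finitely Many Scales

Gaussian integers are written $\zeta=m+il$ and $\zeta'=m'+il'$. The operators $W_j(\zeta)=D_a^jW(\zeta/\Delta)D_a^{-j}$ are time-frequency shifts, and

$$W_j(\zeta)W_h(\zeta')=e\big(\rho a^{h-j}lm'-\rho a^{j-h}ml'\big)\,W_h(\zeta')W_j(\zeta). \tag{3}$$

For Schwartz functions $\varphi,\varphi'$, Janssen's formula [8] [6] states that

$$\sum_{\lambda\in\Lambda}\langle f,W(\lambda)\varphi\rangle W(\lambda)\varphi'=\rho\sum_{\zeta\in\mathbf Z[i]}\langle\varphi',W_0(\zeta)\varphi\rangle\,W_0(\zeta)f. \tag{4}$$

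The frame operator of $\mathcal G_{a^j}$ is therefore

$$S_j=\rho\sum_\zeta G(\zeta)W_j(\zeta),\qquad G(\zeta)=e^{-\pi\rho|\zeta|^2/2}.$$

**Lemma 1** *If $\bigcup_{|j|\le J}\mathcal G_{a^j}$ is a frame, then $\alpha(a,\Delta)>0$.*

Proof: The operator $S=\sum_{|j|\le J}S_j$ is invertible. Balan [1] proved that if an absolutely summable combination of time-frequency shifts is invertible on $\mathbf L^2(\mathbf R)$, then its inverse is also such a combination. The shifts need not lie on a lattice. The norm $\|f\|_s=\sup_z|\langle f,g_{s,z}\rangle|$ is invariant under time-frequency shifts, so

$$\|f\|_s\le C\|Sf\|_s\le C\sup_{j,\lambda}|\langle f,g_{a^j,\lambda}\rangle|\ \sup_z\sum_{|j|\le J}\sum_{\lambda}|\langle g_{a^j,\lambda},g_{s,z}\rangle| .$$

By Gaussian decay, the last factor is bounded for $1\le s\le a$. The other scales follow by applying this inequality to the functions $D_a^jf$. □

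**Theorem 2** *If no finite union of the families $\mathcal G_{a^j}$ is a frame, then $(a,\Delta)$ is resonant.*

The proof has three steps. Appendix A takes a limit of signals that are nearly invisible at many scales, and obtains a dilation invariant vector annihilated by every $S_j$. It shows that the phases in (3) tend to roots of unity of bounded order, along a suitable ultrafilter. The use of such phases to constrain invariant states comes from the study of quantized hyperbolic maps [2] [11].

Appendix B examines the first order deviation from these roots of unity. Because the window is Gaussian, the two phases in (3) must have asymptotically equal deviations. A fixed multiple of $a^N-a^{-N}$ is then very close to an integer. A determinant argument, in the manner of Pisot [13], shows that $k$ is an integer and that $\rho b$ is rational.

Appendix C bounds the numerator of $\rho b$ by counting the zeros of an entire function that has one variable for each scale.

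## 4 Resonant Sub-Dictionaries

We now suppose that $k$ is an integer and that (2) holds. Dilating the whole sub-dictionary changes none of the properties in Theorem 1, so we use the scales $s_j=a^{j-1/2}$. Let

$$d=q/\Delta,\qquad \delta=(s_0+s_1)d .$$

Then $db=n\Delta$, $d^2b=nq$ and $\delta^2=nq(k+2)/b>1$.

For $\xi\in\mathbf C$, and for $\varphi$ a multiple of an atom, define

$$T_s(\xi)\varphi(t)=e^{2\pi\xi t/s-\pi\xi^2}\varphi(t-\xi s).$$

A direct computation gives

$$T_s(\xi)\phi_z=e^{-\pi\xi(s-1/s)(z+z')/2}\,\phi_{z'},\qquad z'=z+\xi(s+1/s). \tag{5}$$

A change of variable, with a shift of contour, gives

$$B_r\big(T_s(\xi)\varphi\big)(z)=C(z)\,B_r\varphi\big(z-\xi(s/r-r/s)\big). \tag{6}$$

The factor $C(z)$ does not depend on $\varphi$, and equals $e^{2\pi\xi z}$ when $r=s$. We apply $T_s(\xi)$ term by term to series of atoms. Equation (6) remains valid when the original series and the transformed series both converge in $\mathbf L^2(\mathbf R)$.

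The resonance enters through (6). If $s=s_j$, $r=s_h$ and $\xi\in d\mathbf Z[i]$, the shift is $\xi bu_{j-h}$, which belongs to $\Lambda$. Thus $T_{s_j}(\xi)$ preserves orthogonality to any translate of the lattice at any scale $s_h$. We can create zeros at one scale without destroying those already created at the others.

**Theorem 3** *Let $(a,\Delta)$ be resonant. For any $J\ge1$ and any $z_1,\dots,z_J\in\mathbf C$, there is a nonzero signal*

$$f(t)=\sum_{p\in\mathbf Z}\psi(p)\,g(t-\delta p),\qquad \psi\in\ell^1(\mathbf Z),$$

*that is orthogonal to $g_{s_j,z_j+\lambda}$ for all $1\le j\le J$ and $\lambda\in\Lambda$.*

Proof: The theta function

$$\vartheta(z)=\sum_{m\in\mathbf Z}(-1)^me^{-\pi qm(m-1)}e^{2\pi mdz}$$

vanishes on $\Lambda$. Indeed, at $z=\Delta(\mu+i\nu)$ the terms of indexes $m$ and $1+2\mu-m$ cancel. Let $c_j(m)$ be the coefficient of $e^{2\pi mdz}$ in $\vartheta(z-\bar z_j)$, and set

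$$f_J=\sum_{m\in\mathbf Z^J}c_1(m_1)\cdots c_J(m_J)\ T_{s_J}(m_Jd)\cdots T_{s_1}(m_1d)\,g . \tag{7}$$

For real $\xi$ and $x$, equation (5) reads $T_s(\xi)g_{1,x}=e^{\pi\xi(x+x')/s}g_{1,x'}$. The product of operators in (7) therefore maps $g$ to

$$\exp\Big(\pi d^2\sum_{j,j'=1}^J\big(a^{-|j-j'|}+a^{-(j+j'-1)}\big)m_jm_{j'}\Big)\,g_{1,\delta p(m)},\qquad p(m)=\sum_{j=1}^J(u_j-u_{j-1})m_j .$$

We extend $m$ to $\mathbf Z$ by $m_j=0$ for $j>J$ and $m_{1-j}=m_j$. For sequences on $\mathbf Z$, we write $(x,x')=\frac12\sum_jx_jx'_j$ and $(Lx)_j=kx_j-x_{j-1}-x_{j+1}$. The inverse of $L$ on $\ell^2(\mathbf Z)$ has the entries $a^{-|j-j'|}/b$. Hence $f_J=\sum_mw(m)g_{1,\delta p(m)}$, where $w(m)$ is the product of $e^{-\pi q\beta(m)}$ by the exponential of a linear form, and

$$\beta(m)=\big(m,(1-nL^{-1})m\big). \tag{8}$$

The symbol of $L$ is $k-2\cos\omega$, which exceeds $n$ almost everywhere. The form $\beta$ is thus positive definite, and (7) converges absolutely. Grouping its terms gives $\psi(p)=\sum_{p(m)=p}w(m)$.

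Let $f_0=g$. By (6), $B_{s_J}f_J(z)=\vartheta(z-\bar z_J)B_{s_J}f_{J-1}(z)$. By induction $f_J\ne0$, and $f_J$ has the required zeros at the scale $s_J$. The operators $T_{s_J}(m_Jd)$ preserve the zeros of $f_{J-1}$ at the previous scales. □

With $z_j=0$ and a dilation, this disproves property 3 of Theorem 1. A union of $J$ scales remains incomplete although its density $J\rho$ is arbitrarily large. Units of real number fields also produce non-uniqueness sets in the work of Radchenko and Stoller [12], for a different Fourier problem.

Incompleteness does not by itself contradict (1), since the remaining scales may correlate strongly with $f$. To control them, we must choose the offsets. Let $c_0=0$ if $k$ is even, and $c_0=\frac1{4(k+2)}$ if $k$ is odd. For $j\in\mathbf Z$, let

$$\eta_j=c_0\big((-1)^j-a^{-j}\big),\qquad t_j=\tfrac12+\eta_j-\eta_{j-1},\qquad z_j=\Delta(t_j+it_{1-j}). \tag{9}$$

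Since $(L\eta)_j=(k+2)c_0(-1)^j$, the sequence $Lt$ has integer values.

**Lemma 2** *With the offsets (9), there is a constant $C$ such that, for every odd $J$, the sequence $\psi$ constructed above satisfies*

$$\sup_{y\in\mathbf R}\Big|\sum_p\psi(p)e(py)\Big|\le C\,a^{J/2}\sup_p|\psi(p)| .$$

The proof is in Appendix D. Appendix E uses $\psi$ along both the time axis and the frequency axis. The resulting signal has a definite correlation with one atom of scale 1, is invisible at the $2J$ neighboring scales, and has bounded correlations at all the others. This gives the last part of Theorem 1.

**Theorem 4** *If $(a,\Delta)$ is resonant, then $\alpha(a,\Delta)=0$.*

## 5 Conclusion

The critical density of a single Gabor system does not limit the discretization of the Gaussian dictionary. The scales compensate for each other, except on the discrete set of resonant pairs. Outside this set, a pursuit over the sub-dictionary is a matching pursuit over the full dictionary with a positive optimality factor.

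The proof of positivity uses compactness. It gives no numerical value for $\alpha(a,\Delta)$, nor for the number of scales needed to obtain a frame. Such estimates would be necessary to judge whether coarse lattices are useful in computations. We have also not treated other windows, or unequal normalized steps in time and frequency.

## Appendix A: *Limit Operators*

Appendices A, B and C prove Theorem 2. We suppose that no operator $\sum_{|j|\le J}S_j$ is invertible.

Let $\mathcal A$ be the $C^*$-algebra generated by the $W(z)$, and let $\tau(X)=D_aXD_a^{-1}$. There are unit vectors $f_J$ such that $\sum_{|j|\le J}\langle S_jf_J,f_J\rangle\to0$. A weak* limit point of the corresponding states vanishes on every $S_j$. Averaging it over the powers of $\tau$ gives an invariant state with the same property.

The Gelfand–Naimark–Segal construction then provides a representation of $\mathcal A$ on a Hilbert space $\mathbf H$, a unit vector $v_0$ and a unitary operator $U$ such that

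$$UXU^{-1}=\tau(X),\qquad Uv_0=v_0,\qquad S_jv_0=0\quad(j\in\mathbf Z).$$

We use the same symbols for the elements of $\mathcal A$ and their representatives.

*Orders of vanishing.* Let $\varphi_r$ be the coefficient of $w^r$ in $\phi_w$, and define $C_rf=(\langle f,W(\lambda)\varphi_r\rangle)_{\lambda\in\Lambda}$ on $\mathbf L^2(\mathbf R)$. Thus $C_0^*C_0=S_0$. Let

$$M_{p,r}=\sum_\zeta\bar\zeta^p\zeta^rG(\zeta)W_0(\zeta).$$

We have $\langle\phi_{w'},W(z)\phi_w\rangle=\exp(\pi w'\bar w+\pi w'\bar z-\pi\bar wz-\pi|z|^2/2)$. By (4), $C_p^*C_r$ is therefore a linear combination of the $M_{p-t,r-t}$, $0\le t\le\min(p,r)$, in which $M_{p,r}$ has a nonzero coefficient.

For $y\in(\mathbf R/\mathbf Z)^2$, write $y\cdot\zeta=y_1m+y_2l$. Let $X^{j,y}$ be obtained from $X$ by replacing each $W_0(\zeta)$ with $e(y\cdot\zeta)W_j(\zeta)$. This is an automorphism of $\mathcal A$, namely conjugation by a time-frequency shift and a dilation. We say that $v\in\mathbf H$ has *order at least $r$ at $(j,y)$* if $(C_t^*C_t)^{j,y}v=0$ for all $t<r$.

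**Lemma 3** *There are constants $\gamma_r\ne0$ such that, if $v$ has order at least $r$ at $(j,y)$, then*

$$M_{p,t}^{j,y}v=0\quad(p\ge0,\ t<r),\qquad M_{r,r}^{j,y}v=\gamma_r(C_r^*C_r)^{j,y}v .$$

*Only $v=0$ has infinite order at $(j,y)$.*

Proof: The inequality $(C_p^*C_t)^*(C_p^*C_t)\le\|C_p\|^2C_t^*C_t$ holds in $\mathcal A$. Hence $(C_p^*C_t)^{j,y}v=0$ for $t<r$, and the identities follow by induction on $t$.

If the order is infinite, the sequence $G(\zeta)e(y\cdot\zeta)\langle W_j(\zeta)v,v\rangle$ has Gaussian decay and all its moments vanish. Its Fourier series is real analytic with a zero Taylor series, so the sequence is zero. Its value at $\zeta=0$ is $\|v\|^2$. □

*Distant scales.* There exists an idempotent ultrafilter on the positive integers [3]. It is nonprincipal, and the limit along it satisfies

$$\operatorname{Lim}_N\operatorname{Lim}_{N'}x_{N+N'}=\operatorname{Lim}_Nx_N \tag{10}$$

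for every sequence in a compact Hausdorff space. "Almost all $N$" refers to this ultrafilter. Applied in a finite cyclic group, (10) shows that almost all $N$ are multiples of any given integer.

By (10), the weak limit $P=\operatorname{Lim}U^N$ is an idempotent contraction, hence an orthogonal projector. It commutes with $U$, and its range $\mathbf K$ contains $v_0$. For $v\in\mathbf K$, the vectors $U^{\pm N}v$ tend to $v$ weakly, and therefore in norm. Let $E(X)$ be the restriction of $PX$ to $\mathbf K$. It follows that, weakly,

$$\operatorname{Lim}E\big(X\tau^N(Y)\big)=E(X)E(Y),\qquad \operatorname{Lim}E\big(\tau^N(Y)X\big)=E(Y)E(X). \tag{11}$$

For $X\ge0$ and $v\in\mathbf K$, the equations $Xv=0$ and $E(X)v=0$ are equivalent.

Let $E_j(\zeta)=E(W_j(\zeta))$, and let $\mathcal B$ be the von Neumann algebra that these operators generate. Define

$$\theta_j=\operatorname{Lim}_N\rho a^{N+j}\in\mathbf R/\mathbf Z .$$

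Equations (3) and (11) give, for all $j$ and $h$,

$$E_j(\zeta)E_h(\zeta')=e(lm'\theta_{h-j})\,E_h(\zeta')E_j(\zeta). \tag{12}$$

Exchanging the roles of the two factors, we see that

$$E_j(\zeta)E_h(\zeta')\ne0\quad\Longrightarrow\quad lm'\theta_{h-j}+l'm\,\theta_{j-h}=0. \tag{13}$$

Since $E_j(\zeta)^*=E_j(-\zeta)$, equation (12) also shows that $E_j(\zeta)^*E_j(\zeta)$ is central in $\mathcal B$.

We shall twice use the following remark. Take finitely many $X\in\mathcal B$ for which $X^*X$ is central. The projectors on their kernels are central and generate a finite Boolean algebra. One of its minimal projectors $\Pi$ satisfies $\Pi v_0\ne0$. Each $X$ is then zero or injective on the invariant space $\Pi\mathbf K$, and $S_j\Pi v_0=0$ for all $j$. We say that $\Pi$ is *adapted* to these operators.

**Lemma 4** *For each $j$, the operators $E_j(\zeta)$ commute. Moreover, there is an integer $Q\ge1$ such that $Q\theta_j=0$ for all $j$.*

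Proof: If $E_j(\zeta)\ne0$, equation (12) with $h=j$ and $\zeta'=-\zeta$ relates two nonzero positive operators. Hence $lm\theta_0=0$. If $E_j(\zeta)E_j(\zeta')\ne0$, then $\theta_0$ is thus annihilated by $lm$, by $l'm'$ and, from (13), by $lm'+l'm$. These are the coefficients of $(l+l'x)(m+m'x)$. By Gauss's lemma their greatest common divisor divides $lm'$, so the phase in (12) is 1. If the product is zero, it is zero in both orders. This proves the first statement.

Let $\mathcal X$ be the set of sequences $\chi$ on $\mathbf Z[i]$ such that

$$|\chi|\le1=\chi(0),\qquad \sum_\zeta\bar\zeta^pG(\zeta)\chi(\zeta)=0\quad(p\ge0).$$

It is compact for pointwise convergence. No $\chi\in\mathcal X$ is supported on a line through 0, since the moment argument of Lemma 3, in one variable, would give $\chi=0$. By compactness, there is a finite set $F$ that contains two linearly independent points of the support of each $\chi\in\mathcal X$. Choose $Q_0\ge1$ divisible by every nonzero determinant of two points of $F$.

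Fix $j$, and let $\Pi$ be adapted to the $E_0(\zeta)$ and $E_j(\zeta)$, $\zeta\in F$. Let $v=\Pi v_0/\|\Pi v_0\|$. By Lemma 3, the sequences $\langle E_0(\zeta)v,v\rangle$ and $\langle E_j(\zeta)v,v\rangle$ belong to $\mathcal X$. At each of the two scales, we thus have two independent points whose operators are injective on $\Pi\mathbf K$. The bilinear relation (13) holds for these points, and hence for all $\zeta,\zeta'\in Q_0\mathbf Z[i]$. Taking $\zeta=iQ_0$ and $\zeta'=Q_0$ gives $Q_0^2\theta_j=0$. □

*Cancelling the roots of unity.* Fix any $Q$ as in Lemma 4, and let $y$ range over $(Q^{-1}\mathbf Z/\mathbf Z)^2$. For $r\ge1$, let $\Phi_r^{j,y}$ be the projector of $\mathbf K$ on its vectors of order at least $r$ at $(j,y)$. Define

$$V_{j,r}(\zeta)=\sum_ye(y\cdot\zeta)\,\Phi_r^{j,y}.$$

By Lemma 3, as operators from $\mathbf K$ to $\mathbf H$,

$$\sum_\zeta\bar\zeta^p\zeta^tG(\zeta)W_j(\zeta)V_{j,r}(\zeta)=\sum_yM_{p,t}^{j,y}\Phi_r^{j,y}=0\qquad(p\ge0,\ t<r). \tag{14}$$

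Let $R=\sum_{t<r}C_t^*C_t$. The projector $\Phi_r^{j,y}$ is the strong limit of the powers of $1-E(R^{j,y})/\|R\|$. Expanding these powers and summing over $y$ shows that $V_{j,r}(\zeta)$ lies in the weakly closed span of the products $E_j(\zeta_1)\cdots E_j(\zeta_t)$ with $\zeta_1+\dots+\zeta_t\equiv-\zeta$ modulo $Q$. Since $Q$ annihilates all the phases, (12) implies

$$V_{j,r}(\zeta)V_{h,r'}(\zeta')=e(lm'\theta_{h-j})\,V_{h,r'}(\zeta')V_{j,r}(\zeta). \tag{15}$$

For the same reason, $E_j(\zeta)V_{j,r}(\zeta)$ and $V_{j,r}(\zeta)^*V_{j,r}(\zeta)$ are central in $\mathcal B$.

## Appendix B: *The Arithmetic Condition*

We prove that $k$ is an integer and that $\rho b$ is rational. For $r\ge1$, let

$$Z_{j,r}=\sum_\zeta|\zeta|^{2r}G(\zeta)E_j(\zeta)V_{j,r}(\zeta)=\gamma_r\sum_yE\big((C_r^*C_r)^{j,y}\big)\Phi_r^{j,y}.$$

**Lemma 5** *For each $j$, there exist $r,r'\ge1$ such that $Z_{0,r}Z_{j,r'}\ne0$.*

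Proof: By Lemma 4, each term of the last sum is a product of commuting positive operators. Let $\mathbf N_j$ be the common kernel of the $Z_{j,r}$, and let $v\in\mathbf N_j$. The term $y=0$ annihilates $v$, so $\Phi_r^{j,0}v$ has order at least $r+1$. Hence $\Phi_r^{j,0}v=\Phi_{r+1}^{j,0}v$ for all $r$, and Lemma 3 gives $\Phi_1^{j,0}v=0$. Since $\Phi_1^{j,0}v_0=v_0$, we conclude that $v_0\perp\mathbf N_j$.

The closed span of the ranges of the $Z_{j,r'}$ is $\mathbf N_j^\perp$, so it contains $v_0$. If all the products were zero, this span would lie in $\mathbf N_0$, which is orthogonal to $v_0$. □

Fix $j$, choose $r,r'$ as in Lemma 5, and write $h=N+j$. By (10), $\operatorname{Lim}\theta_h=\theta_j$. These phases take finitely many values, so $\theta_h=\theta_j$ for almost all $N$. Let $\epsilon_N\in[-\frac12,\frac12)$ represent $\rho a^h-\theta_j$, and let $\epsilon'_N=\rho a^{-h}$. Both have limit 0.

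By (3) and (15), for almost all $N$, the operator

$$\Xi_N(\zeta,\zeta')=W_0(\zeta)W_h(\zeta')V_{h,r'}(\zeta')V_{0,r}(\zeta)$$

is also equal to

$$e(\epsilon_Nlm'-\epsilon'_Nml')\;W_h(\zeta')W_0(\zeta)V_{0,r}(\zeta)V_{h,r'}(\zeta').$$

Let $\mu_r(\zeta)=\bar\zeta^r\zeta^{r-1}G(\zeta)$. We apply (14) to the first expression by summing over $\zeta'$, and to the second by summing over $\zeta$. Subtracting the two results gives

$$\sum_{\zeta,\zeta'}\mu_r(\zeta)\mu_{r'}(\zeta')\big[1-e(-\epsilon_Nlm'+\epsilon'_Nml')\big]\,\Xi_N(\zeta,\zeta')=0. \tag{16}$$

On $\mathbf K$, the operator $V_{h,r'}(\zeta')=U^NV_{j,r'}(\zeta')U^{-N}$ tends strongly to $V_{j,r'}(\zeta')$. By (11), and because $E_j(\zeta')V_{j,r'}(\zeta')$ is central, $P\Xi_N(\zeta,\zeta')$ tends weakly to

$$\Xi(\zeta,\zeta')=E_0(\zeta)V_{0,r}(\zeta)\;E_j(\zeta')V_{j,r'}(\zeta').$$

Let $(\epsilon,\epsilon')$ be the limit of $(\epsilon_N,\epsilon'_N)/(|\epsilon_N|+\epsilon'_N)$. We apply $P$ to (16), divide by $|\epsilon_N|+\epsilon'_N$ and take the limit. The divided bracket is bounded by $2\pi|\zeta||\zeta'|$, so the series converges uniformly in $N$. We obtain

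$$\sum_{\zeta,\zeta'}\mu_r(\zeta)\mu_{r'}(\zeta')(\epsilon lm'-\epsilon'ml')\,\Xi(\zeta,\zeta')=0 .$$

Insert $m=(\zeta+\bar\zeta)/2$ and $l=(\zeta-\bar\zeta)/2i$, and similarly for $\zeta'$. The terms with an additional factor $\bar\zeta$ or $\bar\zeta'$ vanish by (14). There remains

$$\frac{\epsilon-\epsilon'}{4i}\,Z_{0,r}Z_{j,r'}=0 .$$

Hence $\epsilon=\epsilon'=\frac12$, which means that $\epsilon_N-\epsilon'_N=o(a^{-N})$. With $c=Q\rho b$, we have proved that for every fixed $j$

$$\operatorname{Lim}_N\ a^N\operatorname{dist}(c\,u_{N+j},\mathbf Z)=0. \tag{17}$$

The identity $u_{N+1}u_{N+j}-u_Nu_{N+j+1}=u_j$ and (17) show that $c^2u_j$ is a limit of integers, hence an integer. The cases $j=1,2$ show that $c^2$ is an integer and that $k$ is rational. Now $u_j$ is a monic polynomial in $k$ of degree $j-1$, with integer coefficients. All powers of the denominator of $k$ therefore divide $c^2$, and $k$ is an integer.

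Finally, let $\nu_N$ be the integer nearest to $cu_N$. By (17), the integer $c^2u_N^2-\nu_N^2$ has limit 0, so it vanishes for some $N$. Thus $c$ is rational, and so is $\rho b$.

## Appendix C: *End of the Proof of Theorem 2*

Write $\rho b=n/q$ in lowest terms. We must prove that $n\le k-2$.

The sequence $u_j$ is periodic modulo $q$, because its recurrence can be run in both directions. Almost all $N$ are multiples of its period, so

$$\theta_j=nu_j/q=\rho(a^j-a^{-j})\pmod 1. \tag{18}$$

We may thus take $Q=q$. Write $V_j=V_{j,1}$. Fix an even integer $J$, and let $\Pi$ be adapted to the finitely many operators $V_j(\zeta)$, $1\le j\le J$. Since $V_j(0)\ge\Phi_1^{j,0}$ and this projector fixes $\Pi v_0$, each $V_j(0)$ is injective on $\Pi\mathbf K$.

Let $\Lambda_j\subset\mathbf Z[i]$ be the subgroup generated by the $\zeta$ for which $V_j(\zeta)\Pi\ne0$. It contains $q\mathbf Z[i]$. Let $I_j$ be its index. Using (15) in both orders, with $\theta_{\pm1}=\pm n/q$, we get

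$$lm'-l'm\equiv0\pmod q\qquad(\zeta\in\Lambda_j,\ \zeta'\in\Lambda_{j+1}).$$

This pairing is nondegenerate on $(\mathbf Z/q\mathbf Z)^2$, so $I_jI_{j+1}\ge q^2$. Hence $I_j+I_{j+1}\ge2q$, and

$$I_1+\dots+I_J\ge Jq. \tag{19}$$

Let $K$ be the positive definite matrix $(a^{-|j-h|})_{1\le j,h\le J}$. For $\boldsymbol\zeta\in\mathbf Z[i]^J$, define

$$\chi(\boldsymbol\zeta)=\big\langle W_J(\zeta_J)\cdots W_1(\zeta_1)\,V_1(\zeta_1)\cdots V_J(\zeta_J)\,\Pi v_0,\ v'\big\rangle,$$

$$\Gamma(\boldsymbol\zeta)=\prod_jG(\zeta_j)\prod_{j<h}e^{-\pi\rho K_{jh}\bar\zeta_j\zeta_h}.$$

We choose $v'$ so that $\chi(0)\ne0$. The sequence $\chi$ is bounded and is supported in $\Lambda_1\times\dots\times\Lambda_J$. Moreover $|\Gamma(\boldsymbol\zeta)|=\exp(-\frac{\pi\rho}2\boldsymbol\zeta^*K\boldsymbol\zeta)$. The function

$$H(z,w)=\sum_{\boldsymbol\zeta}\chi(\boldsymbol\zeta)\Gamma(\boldsymbol\zeta)\exp\Big(\pi\sum_j(\zeta_jz_j-\bar\zeta_jw_j)\Big)$$

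is therefore entire on $\mathbf C^J\times\mathbf C^J$. For $w=\bar z$ it is a Fourier series with a nonzero constant term. We can thus fix $w$ so that $H(\cdot,w)$ is not identically zero. Completing the square gives

$$|H(z,w)|\le C\exp\Big(\frac\pi{2\rho}(z-\bar w)^*K^{-1}(z-\bar w)\Big). \tag{20}$$

We now locate zeros of $H$. Fix $h$. In the definition of $\chi$, move $W_h(\zeta_h)$ and $V_h(\zeta_h)$ to the middle of the product. By (3), (15) and (18), this produces the factor

$$\prod_{j<h}\exp\big(\pi\rho K_{jh}(\bar\zeta_j\zeta_h-\zeta_j\bar\zeta_h)\big).$$

The terms $\bar\zeta_j\zeta_h$ cancel with those of $\Gamma$. As a function of $\zeta_h$ alone, $\chi\Gamma$ thus has the form

$$G(\zeta_h)\,e^{\gamma\bar\zeta_h}\,\langle W_h(\zeta_h)V_h(\zeta_h)v_1,v_2\rangle,\qquad v_1\in\mathbf K .$$

By (14) with $t=0$, the sum of this expression over $\zeta_h$ is zero for every $\gamma\in\mathbf C$.

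Let $\Lambda_h^\circ$ be the set of $x\in\mathbf C$ such that $\operatorname{Im}(\zeta x)\in\mathbf Z$ for all $\zeta\in\Lambda_h$. It is a lattice with $I_h$ points per unit area. If $z_h\in\Lambda_h^\circ$, then $e^{\pi\zeta_hz_h}=e^{\pi\bar\zeta_h\bar z_h}$ on the support of $\chi$. The exponential in $H$ then only modifies $\gamma$, so $H(z,w)=0$.

Choose $z$ so that $H(z,w)\ne0$ and the $J$ sets $\Lambda_h^\circ-z_h$ are disjoint. Let $\mathbf 1=(1,\dots,1)$. The entire function $t\mapsto H(z+t\mathbf 1,w)$ vanishes on all these sets. Jensen's formula on large discs, together with (20), gives

$$\rho\,(I_1+\dots+I_J)\le\mathbf 1^*K^{-1}\mathbf 1 .$$

The matrix $bK^{-1}$ is tridiagonal, with diagonal $(a,k,\dots,k,a)$ and off-diagonal entries $-1$. With (19), we obtain

$$Jn=Jq\rho b\le J(k-2)+2(a-k+1).$$

Letting $J$ tend to infinity proves that $n\le k-2$. □

## Appendix D: *Proof of Lemma 2*

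In Appendices D and E, the constants do not depend on $J$. We keep the notations of the proof of Theorem 3.

Let $h_j=m_j-m_{j+1}$. This sequence is odd, and $m\mapsto h=(h_1,\dots,h_J)$ is a bijection of $\mathbf Z^J$. We also regard $u$ and $\eta$ as vectors indexed by $1,\dots,J$. From (9) and a summation by parts,

$$p(m)=u\cdot h,\qquad w(m)=\chi(h)\,e^{-\pi q(\beta(m)+2\eta\cdot h)},$$

where $\chi(h)=e\big(\sum_{j=1}^Jm_j(\frac12+qt_{1-j})\big)$ is a character of $\mathbf Z^J$.

Let $A$ be the tridiagonal matrix with diagonal $(k,\dots,k,a)$ and off-diagonal entries $-1$. With the convention $x_0=0$,

$$A[x]:=x^TAx=a\sum_{j=1}^J(x_j-x_{j-1}/a)^2,\qquad \det A=a^J,\qquad Au=(0,\dots,0,a^J). \tag{21}$$

Also $(A\eta)_j=(k+2)c_0(-1)^j$ for $j<J$.

The sequence $v=L^{-1}h$ satisfies $v_0=0$ and $v_{J+1}=v_J/a$, so $Av=h$ and $(h,L^{-1}h)=A^{-1}[h]$. The symbol of $L-n$ is $|1-e^{i\omega}|^2+k-2-n$. Hence (8) gives

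$$\beta(m)=A^{-1}[h]+(k-2-n)(m,L^{-1}m)\ \ge\ \Big(1+\frac{k-2-n}4\Big)A^{-1}[h]. \tag{22}$$

For $\gamma>0$ and $x\in\mathbf C^J$, the Poisson formula reads

$$\sum_{h\in\mathbf Z^J}e^{-\pi\gamma A^{-1}[h]}e(x\cdot h)=(a/\gamma)^{J/2}\sum_{\nu\in\mathbf Z^J}e^{-\pi A[\nu+x]/\gamma}. \tag{23}$$

*First case: $q\ge2$ or $n<k-2$.* Since $k\ge3$, we have $a>2.6$. The eigenvalues of $A$ are at most $k+2$ and $h$ has integer entries, so

$$|2\eta\cdot h|\le\frac{1+1/a}{2(k+2)}|h|^2\le0.7\,A^{-1}[h].$$

With (22), either assumption of this case gives $q(\beta(m)+2\eta\cdot h)\ge\frac54A^{-1}[h]+2\eta\cdot h$.

We apply (23) with $\gamma=5/4$ and $x=i\eta$, and note that $A[\eta]\le J/80+C$. We then sum successively over $\nu_J,\dots,\nu_1$, using (21) and the fact that a Gaussian sum over a translate of $\mathbf Z$ is largest when it is centered. Since $a/\gamma>2$,

$$\sum_p|\psi(p)|\le Ca^{J/2}\Big(\sqrt{4/5}\;e^{\pi/100}\sum_{t\in\mathbf Z}e^{-2\pi t^2}\Big)^J\le Ca^{J/2}(0.93)^J. \tag{24}$$

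It remains to bound $|\psi(0)|$ from below. By (21), $u\cdot h=a^Jv_J$. Solving $Lv=h$ downwards from $j=J$ shows that $p(m)=0$ exactly when $h=Av$ with $v\in\mathbf Z^{J-1}\times\{0\}$.

Write $v_j=r_j-r_{j+1}$, with $r_j=0$ for $j\ge J$ and $r_{1-j}=r_j$. Then $m=Lr$, and

$$\beta(m)=A[v]+(k-2-n)(r,Lr).$$

If $v\ne0$, then $A[v]=(k-2)|v|^2+\sum_{j=1}^J(v_j-v_{j-1})^2\ge|v|^2+2$. Also $|2\eta\cdot h|=|2A\eta\cdot v|\le|v|^2/2$ and $(r,Lr)\ge\sum_{j\ge1}r_j^2$.

We parametrize the terms of $\psi(0)$ by $x=(r_1,\dots,r_{J-1})$ if $n<k-2$, and by $x=(v_1,\dots,v_{J-1})$ otherwise. In both cases $\psi(0)=\sum_{x\in\mathbf Z^{J-1}}w(x)$, where $w(0)=1$ and

$$|w(x)|\le e^{-\pi(|x|^2+2)}\qquad(x\ne0).$$

Moreover, $w(x+x')=w(x)w(x')$ when the supports of $x$ and $x'$ are at distance at least 3.

We conclude with a standard induction for polymer sums, as in [5]. Let $Z_j$ be the sum of $w(x)$ over the $x$ supported in $[1,j]$, with $Z_j=1$ for $j\le0$. We claim that $|Z_j|\ge\mu|Z_{j-1}|$ for $\mu=0.99$. Call $x$ a cluster if consecutive points of its support are at distance 1 or 2. Separating the last cluster gives

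$$Z_j=Z_{j-1}+\sum_xw(x)\,Z_{j-\ell(x)-3},$$

where $x$ ranges over the clusters whose support ends at $j$, and $\ell(x)$ is the diameter of this support. Let $\epsilon=\sum_{t\ne0}e^{-\pi t^2}<0.09$. By the induction hypothesis, the modulus of the sum is at most

$$|Z_{j-1}|\;e^{-2\pi}\epsilon\mu^{-2}\sum_{t\ge0}(2\epsilon\mu^{-2})^t\le0.01\,|Z_{j-1}| .$$

This proves the claim. Hence $|\psi(0)|\ge(0.99)^J$, and the lemma follows from (24).

*Second case: $q=1$ and $n=k-2$.* The previous estimate has no margin here, and we use an exact symmetry instead. We have $\beta(m)=A^{-1}[h]$ and $\chi(h)=e(-\sum_{j=1}^J\eta_{-j}h_j)$, with $\eta_{-j}=\eta_j-c_0bu_j$. Multiplying $\psi(p)$ by a character of $p$ changes neither side of the lemma, so we may suppose that

$$w=\exp\big(-\pi A^{-1}[h]-2\pi(1+i)\,\eta\cdot h\big).$$

Equation (23) with $\gamma=1$ and $x=yu+(i-1)\eta$ gives

$$\Big|\sum_p\psi(p)e(py)\Big|=a^{J/2}\Big|\sum_\nu\exp\big(-\pi A[\nu+yu]+2\pi(1-i)\,A\eta\cdot(\nu+yu)\big)\Big|. \tag{25}$$

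Set $\nu_0=\nu_{-1}=0$, and define new variables $h_j=(L\nu)_{J-j}$ for $1\le j\le J$. This is a bijection of $\mathbf Z^J$, since it can be solved successively for $\nu_1,\nu_2,\dots$. The vector $v_j=\nu_{J-j}-a^{-j}\nu_J$ satisfies $Av=h$. By (21),

$$p:=u\cdot h=-\nu_J,\qquad A^{-1}[h]=A[v]=a\sum_{j=1}^J(\nu_{j-1}-\nu_j/a)^2=A[\nu]-b\nu_J^2 .$$

With $y'=a^Jy/b$, it follows that

$$A[\nu+yu]=A^{-1}[h]+b(p-y')^2-y^2/b .$$

A summation by parts gives $\eta\cdot h=\sum_{j<J}\nu_j(L\eta)_{J-j}-\eta_1\nu_J$. Since $J$ is odd, $(L\eta)_{J-j}=-(L\eta)_j$. Inserting the values (9), we get

$$A\eta\cdot(\nu+yu)=-\eta\cdot h+c_0b(p-y')-c_0y .$$

Each term in (25) is thus $\bar w$ multiplied by a function of $p$ and $y$. We sum first over the $h$ with a given $p$. For $|y|\le1$, the right side of (25) is at most

$$Ca^{J/2}\sum_p|\psi(p)|\,e^{-\pi b(p-y')^2+2\pi c_0b(p-y')}\le C'a^{J/2}\sup_p|\psi(p)| .$$

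The left side has period 1 in $y$, which finishes the proof. □

## Appendix E: *Proof of Theorem 4*

Let $J$ be odd. Take $f$ and $\psi$ from Theorem 3 with the offsets (9), normalized so that $\max_p|\psi(p)|=1$. Define

$$F_J=\sum_{p,p'\in\mathbf Z}(-1)^{nqpp'}\,\psi(p)\overline{\psi(p')}\;g_{1,\delta(p+ip')}.$$

The antiunitary map $\varphi\mapsto\overline{\hat\varphi}$ sends $g_{s,z}$ to $g_{1/s,i\bar z}$. It therefore fixes $F_J$.

*The middle scales.* By (5), $T_{s_1}(idp')g_{1,\delta p}$ equals $(-1)^{nqpp'}g_{1,\delta(p+ip')}$ times a positive number that depends only on $p'$. Hence $F_J$ is an absolutely convergent sum of multiples of the signals $T_{s_1}(idp')f$. By (6), it is orthogonal to $g_{s_j,z_j+\lambda}$ for $1\le j\le J$. Since $1/s_j=s_{1-j}$ and $i\bar z_j=z_{1-j}$, the symmetry of $F_J$ gives

$$\langle F_J,g_{s_j,z_j+\lambda}\rangle=0\qquad(-J<j\le J,\ \lambda\in\Lambda). \tag{26}$$

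*The outer scales.* For fixed $t$ and $p$, the sum over $p'$ in $F_J(t)$ is $\psi(p)g(t-\delta p)$ times a trigonometric series bounded by Lemma 2. Hence $\|\hat F_J\|_\infty=\|F_J\|_\infty\le Ca^{J/2}$. The $\mathbf L^1$ norms of $g_{s,z}$ and $\hat g_{s,z}$ are proportional to $s^{1/2}$ and $s^{-1/2}$, so

$$|\langle F_J,g_{s_j,z}\rangle|\le C\qquad(j\le-J\ \text{ or }\ j>J,\ \ z\in\mathbf C). \tag{27}$$

*A large correlation.* The Weierstrass function of the lattice $\delta\mathbf Z[i]$ vanishes on this lattice and satisfies $\sigma'(0)=1$ and $|\sigma(z)|\le Ce^{\pi|z|^2/(2\delta^2)}$ [14]. Since $\delta>1$, there is $\tilde g\in\mathbf L^2(\mathbf R)$ with $B_1\tilde g(z)=\sigma(z)/z$, and $\langle\tilde g,g_{1,z}\rangle$ is integrable over $\mathbf C$.

If $|\psi(p)|=1$, then $|\langle F_J,W(\delta p+i\delta p)\tilde g\rangle|=1$. The identity $\langle\varphi,\varphi'\rangle=\int_{\mathbf C}\langle\varphi,g_{1,z}\rangle\langle g_{1,z},\varphi'\rangle\,dx\,dy$ then gives a constant $c>0$ such that

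$$\sup_z|\langle F_J,g_{1,z}\rangle|>c. \tag{28}$$

*Passing to the limit.* The last step follows Beurling's method of limits of translates, as used in [14]. Suppose that $\alpha=\alpha(a,\Delta)>0$.

Applying $W(x+iy)$ to the sub-dictionary shifts its lattice at the scale $s_j$ by $x/s_j+is_jy$, and preserves (1). Let $\mathcal Z$ be the closure of these sequences of offsets in $(\mathbf C/\Lambda)^{\mathbf Z}$. It is a compact group.

The offsets (9) belong to $\mathcal Z$. Indeed, $t_j$ and $x/(\Delta s_j)$ satisfy the same integer recurrence modulo 1. Since $a$ is irrational, Kronecker's theorem lets us approximate $(t_0,t_1)$ modulo 1 by a choice of $x$, and hence any finite number of the $t_j$. The imaginary parts are treated in the same way.

We claim that for any $(w_j)\in\mathcal Z$, every atom has an expansion

$$g_{s,z}=\sum_{j,\lambda}c_{j,\lambda}\,g_{s_j,w_j+\lambda},\qquad\sum_{j,\lambda}|c_{j,\lambda}|\le1/\alpha. \tag{29}$$

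The atoms tend weakly to zero when their index leaves the compact subsets of $\mathbf R^+\times\mathbf C$. The sampled inner products of any signal thus form a sequence that tends to zero. For a translate of the sub-dictionary, (29) follows from (1) and the Hahn–Banach theorem. For a limit of translates, we choose bounded representatives of the offsets that converge for each $j$. The sampled inner products of a fixed signal then converge uniformly, and a weak* limit of the coefficients in $\ell^1$ satisfies (29).

Equations (26), (27) and (29) give $|\langle F_J,g_{s,z}\rangle|\le C/\alpha$ for all $s$ and $z$. By (28), we can shift $F_J$ in time and frequency to obtain $F'_J$ with $|\langle F'_J,g\rangle|\ge c$. This signal satisfies the same uniform bound, and satisfies (26) with new offsets $(w_j^J)\in\mathcal Z$. Along a subsequence, these offsets converge to some $(w_j)\in\mathcal Z$.

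For fixed $j$, the entire functions $B_{s_j}F'_J$ are locally bounded uniformly in $J$, hence locally equicontinuous. Equation (26) therefore implies that $\langle F'_J,g_{s_j,w_j+\lambda}\rangle\to0$ for each $j$ and $\lambda$. We expand $g$ by (29) with the offsets $(w_j)$. Dominated convergence gives $\langle F'_J,g\rangle\to0$, a contradiction. Hence $\alpha(a,\Delta)=0$. □
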